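# Exact Deterministic Cutting-Plane Consensus with $f$ Failures Needs $\Theta\big(1+\log\frac{n}{n-f}\big)$ Cuts in Fixed Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cutting-plane consensus, $n$ processors maximize a linear function over the intersection of their private convex sets by exchanging linear constraints. The method was designed to store a number of cuts independent of $n$ and to survive processor failures. We show that these aims conflict, and by how much. We consider compact sets, unbounded delays, and deterministic algorithms in which every stored cut must follow from cuts currently held, received or generated. Aggregation and arbitrary side information are allowed. The bound given by the stored cuts must asymptotically be at most the optimal value of the surviving processors' problem. In fixed dimension $d\ge3$, tolerating $f$ failures then takes $\Theta(1+\log\frac n{n-f})$ cuts per processor. No constraint qualification is imposed. For algorithms that query at optimizers of their relaxations, the lower bound holds already in the plane, for feasible sets with interior. The matching algorithm uses identifiers and growing logs, and comes with no rate. If the optimizers of the relaxations must also become feasible, no finite number of cuts suffices, even for two processors and one failure. This holds for $d\ge4$, and for $d\ge3$ when queries are made at those optimizers.

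## I. Introduction

An optimization algorithm for a peer-to-peer network is expected to work with little memory, to cope with arbitrary delays, and to continue when processors drop out. This paper asks whether an algorithm that exchanges linear constraints can meet all three requirements.

For linear programs it can. The constraints consensus algorithm of Notarstefano and Bullo [2] stores a single basis and terminates because there are finitely many bases. Bürger, Notarstefano and Allgöwer [1] carried the idea over to convex sets given by cutting-plane oracles. Their *Cutting-Plane Consensus* (CPC) algorithm stores at most $d$ cuts in dimension $d$. They assert that it converges on every jointly strongly connected network, and that after a failure it converges to a point feasible for the survivors. The method is surveyed in [3], and a mixed-integer counterpart is developed in [4].

**Contributions.** We study all deterministic algorithms that maintain an outer approximation by at most $m$ cuts per processor. They may query anywhere, aggregate cuts, and use the entire past to decide what to keep. They may not reinstate a cut that no longer follows from the cuts at hand. Let $m^*$ be the least $m$ for which the survivors' relaxations asymptotically certify their optimal value whenever at most $f$ processors fail. For compact sets and $d\ge3$ we prove

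$$\Big\lfloor\log_2\frac{n-1}{n-f}\Big\rfloor\;\le\; m^*\;\le\; 2d+1+3d(d+1)\ln\frac{n}{n-f}.$$

Thus the number of cuts can be independent of the network size exactly when a constant fraction of the network is guaranteed to survive.

We also show that no finite $m$ makes the optimizers of the relaxations asymptotically feasible both with and without a failure. This holds for $d\ge4$, and for $d\ge3$ if queries are chosen as in CPC. In particular, the correctness and fault-tolerance theorems of [1] cannot both hold as stated.

**Relation to earlier work.** In centralized optimization, inactive cuts can be dropped from Kelley's method [5] when the objective is sufficiently concave [6], [7]. Zhou, Gupta and Udell [8] obtain convergence with $d+1$ cuts for composite problems with a strongly convex term. Bundle methods bound their memory by aggregation [9], which our model allows. Lower bounds for distributed and streaming linear programming [10], [11] count the bits needed for finite instances without failures. We know of no earlier lower bound on the number of stored cuts that grows with the network.

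Several tools are borrowed. The lower bounds use a resisting oracle [12], the impossibility of telling a slow processor from a failed one [13], and the hiding-set argument of Kaibel and Weltge [14]. Our model is analogous to token forwarding in dynamic networks [15]. The algorithm uses quorums as in [16], and ranks processors in the manner of a latest appearance record [17].

**Outline.** Section II describes the problem and the network, and Section III the class of algorithms. Section IV proves the lower bound and Section V gives the matching algorithm. Section VI treats feasibility of the estimates, and Section VII concludes. The more technical proofs are in the Appendix.

## II. Problem Formulation and Failure Model

The processors $V=\{1,\dots,n\}$, $n\ge2$, share a vector $c\in\mathbb R^d$ and a bounded box $\Omega$. Processor $i$ has a closed convex set $\mathcal Z_i\subseteq\Omega$, and $\mathcal Z=\bigcap_i\mathcal Z_i$ is nonempty. For nonempty $S\subseteq V$ put

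$$\gamma(S)=\max\Big\{c^Tz:\ z\in\bigcap_{i\in S}\mathcal Z_i\Big\}.$$

The optimal value of the full problem is $\gamma(V)$.

A *schedule* is a sequence of digraphs $\mathcal G(t)$ on $V$, $t=0,1,\dots$, unknown to the processors. An edge $(j,i)$ of $\mathcal G(t)$ means that $i$ hears $j$ in round $t$. As in [1], failing means ceasing to communicate.

**Assumption 2.1 (Connected Survivors).** There is a nonempty set $S$ of *survivors* such that, for every $t$, the subgraph of $\bigcup_{\tau\ge t}\mathcal G(\tau)$ induced on $S$ is strongly connected. The other processors, called *failed*, have edges in only finitely many rounds. □

## III. Polyhedral Approximation with a Budget of Cuts

A processor accesses its set through the following primitive.

> **Cutting-Plane Oracle.** At a point $q\notin\mathcal Z_i$, it returns a half-space $\{z:a(q)^Tz\le b(q)\}\supseteq\mathcal Z_i$ with $s(q):=a(q)^Tq-b(q)>0$. At a point $q\in\mathcal Z_i$, it returns the trivial cut $\mathbb R^d$.

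**Assumption 3.1.** The answer is a fixed function of $q$, and the vectors $a(q)$ are uniformly bounded. If $q_t\to\bar q$ and $s(q_t)\to0$, then $\bar q\in\mathcal Z_i$. □

This is the oracle assumption of [1], with a fixed answer at each point and with the bound on the normals read as uniform. An *instance* consists of the sets together with such oracles.

> **$m$-Cut Algorithm.** Each processor stores a collection of half-spaces, initially empty, and arbitrary side information. In each round it does the following, deterministically.
>
> 1. It receives the collections and side information of its in-neighbors.
> 2. It makes finitely many oracle calls.
> 3. It replaces its collection by at most $m$ half-spaces, each containing its *current polyhedron*. This is the intersection of $\Omega$, its old collection, the received collections and this round's oracle answers.

Let $\gamma^{[i]}(t)$ be the maximum of $c^Tz$ over $\Omega$ and the cuts stored by $i$ after round $t$. Always $\gamma^{[i]}(t)\ge\gamma(V)$. For $0\le f<n$, the algorithm is **$f$-tolerant** if, for every instance and every schedule with $|S|\ge n-f$,

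$$\limsup_{t\to\infty}\gamma^{[i]}(t)\le\gamma(S)\qquad\text{for all }i\in S.\tag{1}$$

Without failures, (1) says that the bounds converge to the optimal value.

An algorithm uses **outer queries** if every query $q$ has $c^Tq$ at least the maximum of $c^Tz$ over the current polyhedron at that moment. An estimate $z^{[i]}(t)$ is **certified** if $c^Tz^{[i]}(t)\ge\gamma^{[i]}(t)$.

**Remark 3.2.** CPC, initialized from $\Omega$, is a $d$-cut algorithm with outer queries and certified estimates. If certified estimates approach $\bigcap_{i\in S}\mathcal Z_i$, then (1) follows. So (1) is weaker than the conclusions stated in [1]. □

Only $d$ cuts are needed to certify the value approximately. The difficulty lies in bringing them to one processor.

**Lemma 3.3 (Small Certificates).** The cuts returned by the oracle of $i$ at the points of $\mathbb Q^d$ have intersection $\mathcal Z_i$. For every $S$ and $\delta>0$, there are at most $d$ such cuts, from processors in $S$, that imply $c^Tz\le\gamma(S)+\delta$ on $\Omega$. □

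The proof is in Appendix A.

## IV. The Logarithmic Lower Bound

### The Adversary

Take $\Omega=[-2,2]^d$. Write $z=(x,\eta,y)$ with $x\in\mathbb R^k$, $\eta\in\mathbb R$ and $y\in\mathbb R^{d-k-1}$, and let $c^Tz=\eta$, the *height*. We treat two cases together:

- **Case A:** $d\ge k+2$ and the queries are arbitrary.
- **Case B:** $d\ge k+1$ and the algorithm uses outer queries.

The adversary builds the instance during the run. For each processor it keeps a list of nonconstant affine functions, called *pieces*, beginning with those that define $\Omega$. It appends finitely many pieces per round. We identify a piece $g$ with the half-space $\{g\le0\}$.

**Lemma 4.1 (Resisting Oracle).** Suppose that, by the time each query of processor $i$ is answered, some listed piece is positive at the query point. Then the queries can be answered online by listed pieces, in agreement with a subgradient oracle of one convex Lipschitz function $\varphi_i$. The set $\mathcal Z_i=\{\varphi_i\le0\}$ is the intersection of all pieces ever listed, and the oracle satisfies Assumption 3.1. □

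The proof is in Appendix B. Since the algorithm is deterministic, its run on the final instance is the run that the adversary constructed.

The adversary also maintains a closed cube $J$, initially $[-1,1]^{d-k-1}$. Let $G\subset(-2,2)^{k+1}$ be compact and convex, and let $\operatorname{top}G$ be its greatest height. A half-space *spares* $G$ if its interior contains $G\times J$. A processor is *safe for $G$* if all its stored cuts and listed pieces spare $G$.

In each round, the adversary assigns a processor such a set $G$, its *guard*. Before answering a query $q$, it appends a *default piece*:

- In Case A, it shrinks $J$ to a nondegenerate closed cube that omits the $y$-component of $q$. It appends a piece that depends only on $y$, is positive at $q$, and is negative on $J$.
- In Case B, it appends $\eta-\eta_0$, where $\operatorname{top}G<\eta_0<c^Tq$. The cube $J$ never changes.

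A default piece spares every later guard whose top is at most $\operatorname{top}G$.

**Lemma 4.2 (Safety).** Suppose a processor starts round $t$ safe for its guard $G$, and all cuts it receives spare $G$. Then the default pieces exist, the processor ends the round safe for $G$, and $\gamma^{[i]}(t)>\operatorname{top}G$.

*Proof.* The current polyhedron is a finite intersection of half-spaces that spare $G$, so it contains a neighborhood of $G\times J$. An outer query therefore has height above $\operatorname{top}G$, as Case B requires. Shrinking $J$ and answering with a listed piece preserve this property, and every half-space containing the polyhedron inherits it. ∎

### A Family of Towers

For the rest of this section, $k=1$. Fix $L\ge1$ and put $\mu=5^{-L}$. To each word $u$ over $\mathbb N=\{0,1,\dots\}$ of length at most $L$ we assign an interval $I_u$ and numbers $h_u,\tau_u$.

Start with $I_\emptyset=[-1,1]$, $h_\emptyset=0$ and $\tau_\emptyset=1$. Divide $I_u$ into five equal closed intervals. Let $I_{uj}$ be the second of them if $j$ is even, and the fourth if $j$ is odd. Set

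$$h_{uj}=h_u+\tau_u\big(\tfrac12+2^{-j-2}\big),\qquad \tau_{uj}=\mu\,\tau_u\,2^{-j-4}.\tag{2}$$

A *state* is a word $\kappa\in\mathbb N^L$. Its *parity* is $\kappa\bmod2\in\{0,1\}^L$, and its *tower* is the polygon

$$K_\kappa=\operatorname{conv}\bigcup_{u\text{ a prefix of }\kappa}I_u\times[-1,h_u]\ \subseteq[-1,1]^2.$$

The prefixes include $\emptyset$ and $\kappa$, so $\operatorname{top}K_\kappa=h_\kappa$. For $1\le\ell\le L$, the *move at level $\ell$* leads to the state $\kappa^\ell$, obtained by adding one to the $\ell$-th letter and setting all later letters to zero. This move lowers the upper part of the tower slightly and shifts it to the other side.

**Lemma 4.3 (Towers).**

1. If $\kappa'$ comes after $\kappa$ lexicographically, then $h_{\kappa'}<h_\kappa$. If they also have the same parity, then $K_{\kappa'}\subseteq K_\kappa$.
2. Given fewer than $L$ half-spaces that spare $K_\kappa$, there is a level $\ell$ such that all of them spare $K_{\kappa^\ell}$.
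3. Let $u$ have length less than $L$, and put $\theta=h_u+\tau_u/2$. Every state extending $u$ has $h_\kappa>\theta$. Suppose the states $\kappa_r$ extend $uj_r$, where the $j_r$ have equal parity and tend to infinity. Then every point $(x,\eta)$ with $\eta\ge\theta$ and $\operatorname{dist}((x,\eta),K_{\kappa_r})\to0$ has $x\in I_{uj_1}$. □

The proof is in Appendix B. Part 2 is the central fact: one cut, however it was aggregated, can obstruct only one of the $L$ moves.

### Analysis of the Run

**Theorem 4.4 (Lower Bound).** Let $d\ge3$ and $m<L:=\lfloor\log_2\frac{n-1}{n-f}\rfloor$. For every $m$-cut algorithm there are an instance with subgradient oracles and a schedule with bidirectional links and at most $f$ failures such that

$$\inf_t\gamma^{[i]}(t)>\gamma(S)\qquad\text{for all }i\in S.$$

For algorithms with outer queries, this holds for all $d\ge2$, with $\mathcal Z$ having nonempty interior.

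*Proof.* Choose one processor as the *hub*. Divide the others into $2^L$ teams of at least $n-f$ members each, indexed by $\sigma\in\{0,1\}^L$.

*The schedule.* The adversary maintains a state $\kappa(t)$, with $\kappa(0)=(0,\dots,0)$. In round $t$, the team indexed by the parity of $\kappa(t)$ is *active*. It forms a complete graph with the hub, and all other processors are isolated.

The hub and the active team have guard $K_{\kappa(t)}$. An inactive team keeps its previous guard. The initial guard of team $\sigma$ is $K_\sigma$, where $\sigma$ is read as the lexicographically first state of that parity.

At the start of round $t$, the adversary appends to the list of each active team member the pieces defining the polygon

$$K_{\kappa(t)}+\big[-\tfrac1{t+1},\tfrac1{t+1}\big]^2.\tag{3}$$

All other added pieces are default pieces.

*The invariant.* We claim that every processor stays safe for its guard. This holds initially, and by Lemma 4.2 it persists through a round.

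After round $t$, the hub stores fewer than $L$ cuts. By Lemma 4.3(2), they all spare $K_{\kappa(t)^\ell}$ for some $\ell$. Set $\kappa(t+1)=\kappa(t)^\ell$. The hub's pieces also spare the new tower, since they are box faces or default pieces and the top has decreased. The team that becomes active is safe because, by Lemma 4.3(1), its new guard lies in its old one.

Every guard contains $[-1,1]\times[-1,0]$, and the nested cubes $J$ have a common point. Hence $\mathcal Z\ne\emptyset$. In Case B, $\mathcal Z$ has interior.

*The outcome.* Let $S$ consist of the hub and the teams that are active infinitely often. Then Assumption 2.1 holds and $|S|\ge n-f$.

Let $\ell$ be the smallest level at which infinitely many moves occur. Eventually the first $\ell-1$ letters of $\kappa(t)$ form a fixed word $u$, and the $\ell$-th letter tends to infinity in unit steps. Put $\theta=h_u+\tau_u/2$. The tops of a survivor's guards never increase, and at all late times they exceed $\theta$. Lemma 4.2 gives $\gamma^{[i]}(t)>\theta$ for all $t$ and all $i\in S$.

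Some surviving team has $\sigma_\ell=0$, and another has $\sigma_\ell=1$. By (3) and Lemma 4.3(3), a point of height at least $\theta$ has $x\in I_{u0}$ if it is feasible for the first team, and $x\in I_{u1}$ if it is feasible for the second. These intervals are disjoint. By compactness, $\gamma(S)<\theta$. ∎

For example, CPC is not $8$-tolerant on nine processors in the plane.

## V. A Matching Algorithm

### The Gathering Algorithm

We now let the processors know $n$, $f$ and their identifiers. The algorithm consists of modules, each of which succeeds when the number of survivors lies in a narrow range.

A *name* is a pair $(j,q)\in V\times\mathbb Q^d$. It denotes the cut that its *owner* $j$ obtains by querying $q$. A *task* is a nonempty set of at most $d$ names. Fix an enumeration of all tasks. Fix also a sequence of *jobs*, each labeled by a name, in which every name labels infinitely many jobs.

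Each processor keeps a *certificate* of at most $d$ cuts, initially empty. The value of a collection of cuts is the maximum of $c^Tz$ subject to them on $\Omega$. Each processor also writes a log with one entry per round, and forwards all logs it knows.

For each module, a processor has a *relay slot* for one cut and a *store* for the cuts of one task. Space in the stores is rationed by tickets. A *session* is a triple $(W,T,e)$ consisting of a set of processors, a task and a number $e\in\mathbb N$. A *ticket* specifies a session, a name in its task and a positive integer. A nonempty store belongs to one session, and each cut in it is held under a ticket.

> **Gathering Module with Parameter $w$.** Put $g=\lfloor w/(3d)\rfloor$. In each round, processor $i$ performs the following steps.
>
> **(S1)** It merges the received logs and ranks all processors by decreasing length of their known logs, breaking ties by identifier. Let $W_p$ be the first $p$ processors. For each $p$ with $w-g\le p\le w$, the first task that has all its owners in $W_p$ and is not known to be *done* is *eligible*. The *current session* of an eligible task $T$ is $(W_w,T,e)$, with the least $e$ for which this session is not known to be *cancelled*.
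>
> **(S2)** A job is *closed* if $w-g$ processors are known to have relayed it. A cut is *at hand* if $i$ owns it, or if it lies in a relay slot or store of this module that $i$ holds or has just received. Processor $i$ selects the first job that is not closed and whose cut is at hand. It puts that cut in its relay slot and logs that it relayed the job. Let $\nu$ be the name of the cut.
>
> **(S3)** It updates its store in three steps.
>
> (a) If the store is nonempty and its session is not the current session of an eligible task, it empties the store and logs that session as cancelled.
>
> (b) It discards from the store each cut whose ticket is known to have been claimed by a processor with a smaller identifier.
>
> (c) For a given session, let $N(\nu')$ be the largest ticket number known to be claimed for the name $\nu'$, or zero if there is none. If $i\in W_w$, it looks for the first eligible task $T\ni\nu$ such that
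>
> - $N(\nu)=\min_{\nu'\in T}N(\nu')$ in the current session of $T$, and
> - the store is empty, or belongs to a later task, or belongs to $T$ and lacks $\nu$.
>
> If there is one, it stores the cut and logs a claim to ticket number $N(\nu)+1$. A store belonging to a later task is first emptied, and its session is logged as cancelled.
>
> **(S4)** It keeps a certificate of least value among its own and those received. If the store holds all cuts of its task, it logs the task as done, and adopts these cuts as its certificate if their value is smaller.

Three features are worth noting.

**Balanced replication.** A cut receives a new ticket only after the other cuts of its task have caught up. A task blocked by failures therefore occupies few survivors unless many failed processors hold its cuts.

**No hidden cuts.** The logs depend on the schedule but not on the sets $\mathcal Z_i$. They carry no information about the coefficients of any cut.

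**No timing assumptions.** A processor never has to decide that another has failed.

### Analysis of the Algorithm

Both lemmas below concern a module with $w-g\le|S|\le w$. They are proved in Appendix C.

**Lemma 5.1 (Relaying).** If a named cut is at hand for some survivor infinitely often, then at least $w-g$ survivors relay it infinitely often. □

**Lemma 5.2 (Gathering).** Every task whose owners all survive is eventually known by all survivors to be done. □

**Theorem 5.3 (Upper Bound).** For all $d$, $n$ and $f<n$, there is an $f$-tolerant $m$-cut algorithm with

$$m\le 2d+1+3d(d+1)\ln\frac n{n-f}.$$

If $f\le n/(3d)$, then $m=2d+1$ suffices.

*Proof.* Put $w_0=n$ and $w_{j+1}=w_j-\lfloor w_j/(3d)\rfloor-1$. Run the modules with $w_j\ge n-f$ in parallel, with separate logs and a shared certificate. Their ranges cover all possible values of $|S|$.

Since $w_{j+1}\le(1-\frac1{3d})w_j$, there are at most $1+3d\ln\frac n{n-f}$ modules. There is only one if $f\le n/(3d)$. Each module stores at most $d+1$ cuts, and the certificate adds $d$.

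A chain of messages reporting that a task is done also delivers a certificate whose value is at most that of the task. Certificate values never increase. Lemmas 5.2 and 3.3 now give (1). ∎

At least one cut is obviously necessary, so Theorems 4.4 and 5.3 determine the order of $m^*$.

**Corollary 5.4.** For fixed $d\ge3$, the least $m$ for which an $f$-tolerant $m$-cut algorithm exists is $\Theta\big(1+\log\frac n{n-f}\big)$. In particular, tolerating any number of failures takes $\Theta(\log n)$ cuts. □

## VI. Feasibility of the Estimates

Requirement (1) concerns values only. The theorems of [1] also assert that the estimates become feasible for all survivors. For certified estimates, this cannot be achieved with any fixed number of cuts.

**Theorem 6.1 (No Finite Budget).** Let $n=2$, $k\ge2$ and $m\ge4$. Consider an $m$-cut algorithm with certified estimates in dimension $d\ge k+2$, or $d\ge k+1$ if it uses outer queries. Put $\Delta=1/4$ if $m<e^{2k/9}$, and $\Delta=2/m^2$ otherwise. There are an instance and a schedule for which one of the following holds:

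1. processor 2 fails and $\liminf_t\operatorname{dist}(z^{[1]}(t),\mathcal Z_1)>0$;
2. no processor fails and $\limsup_t\operatorname{dist}(z^{[1]}(t),\mathcal Z_2)\ge\Delta$.

With outer queries, $\mathcal Z$ can be taken to have nonempty interior. □

The proof is in Appendix D. The set $\mathcal Z_2$ is a round cylinder. While processor 2 is silent, processor 1 retains only a polyhedral approximation of it. A slight tilt of $\mathcal Z_1$ then drives the estimate toward a corner of that approximation.

**Corollary 6.2.** For $d\ge3$, the correctness theorem and the fault-tolerance theorem of [1] (Theorems 4.3 and 4.4 there) do not both hold. This remains so if CPC retains any bounded number of cuts by any deterministic rule, and queries and outputs an optimizer of its relaxation whose objective value is certified by the cuts it retains. □

The gap in [1] is in part (iii) of the technical lemma in its appendix. The minimal-norm optimizer of each linear program maximizes $c^Tz-\frac\epsilon2\|z\|^2$ for all $\epsilon$ below some positive threshold. The proof uses one threshold for infinitely many linear programs, but their thresholds may tend to zero.

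**Remark 6.3 (Growing Budgets).** Any nondecreasing budget $m(t)\to\infty$ restores feasibility. Enumerate the names. Let each processor keep every cut among the first $m(t)$ that it owns, holds or receives, and output a maximizer over these cuts and $\Omega$. Each named cut of a survivor is eventually held permanently by all survivors. By Lemma 3.3, every cluster point of their estimates lies in $\bigcap_{i\in S}\mathcal Z_i$. □

## VII. Discussion and Conclusions

For deterministic algorithms that exchange cuts, exact convergence under failures has a logarithmic price in fixed dimension $d\ge3$. Each halving of the guaranteed number of survivors raises the lower bound by one cut and the upper bound by $O(d^2)$ cuts. Aggregation and knowledge of the past do not remove this price. Asymptotic feasibility of certified estimates costs more: in the dimensions of Theorem 6.1 it requires an unbounded number of cuts, although that number may grow arbitrarily slowly.

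The scope of the lower bounds should be kept in mind. They use unbounded delays and subgradient oracles whose cuts may be very shallow, both of which [1] permits. The gap in Theorem 4.4 depends on the algorithm and may be tiny, so the theorem does not restrict methods that aim at a prescribed accuracy. Methods that keep no outer approximation, or that decode discarded cuts from other data, lie outside the model.

The algorithm of Section V shows that the count of cuts is tight, but it is not meant to be practical. The correct dependence on $d$ remains open, as do the effects of randomization and of oracles that always return deep cuts.

## Appendix

### A. Proofs of Section III

*Proof of Lemma 3.3.* Suppose $z\notin\mathcal Z_i$ satisfies all cuts returned at rational points. Take rational $q_t\to z$ outside $\mathcal Z_i$. Then

$$0<s(q_t)\le a(q_t)^T(q_t-z)\to0,$$

contrary to Assumption 3.1.

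Consequently, the open complements of the rational-point cuts of $S$ cover the compact set $\Omega\cap\{c^Tz\ge\gamma(S)+\delta\}$. Finitely many of them cover it. The linear program formed by these cuts and $\Omega$ is feasible and bounded, so it has a dual optimum with at most $d$ positive multipliers. The corresponding cuts, together with $\Omega$, give the same value. ∎

### B. Proofs of Section IV

*Proof of Lemma 4.1.* Answer each query by the first listed piece of greatest value at the query point. That value is positive.

When appending the $j$-th piece $g_j$, scale it by a positive factor so small that two conditions hold. Its coefficient vector, including the constant term, has norm at most $2^{-j}$. At each of the finitely many queries already answered, its value is below that of the answer given.

The function $\varphi_i=\max\{0,\sup_jg_j\}$ is convex and $1$-Lipschitz. Where it is positive the supremum is attained, because the list is finite or $g_j\to0$ pointwise. Let the oracle return the first maximizing piece. This is a subgradient cut, and it agrees with all answers given during the run. Its normal has norm at most one, and $s(q)=\varphi_i(q)$. Continuity of $\varphi_i$ gives Assumption 3.1. ∎

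*Proof of Lemma 4.3.* Put $R_u=I_u\times[h_u,h_u+\tau_u]$. From (2),

$$R_{uj}\subseteq R_u,\qquad h_{uj}>h_u+\frac{\tau_u}2,\qquad h_{u(j+1)}+\tau_{u(j+1)}\le h_{uj}-\frac{\tau_{uj}}{\mu}.\tag{4}$$

*Part 1.* Let $u$ and $u'$ be the shortest prefixes of $\kappa$ and $\kappa'$ that differ. By (4),

$$h_{\kappa'}\le h_{u'}+\tau_{u'}<h_u\le h_\kappa.$$

If the parities agree, then $I_{u'}=I_u$. The rectangles defining $K_{\kappa'}$ that come from $u'$ and longer prefixes then lie in $I_u\times[-1,h_u]$. The remaining rectangles are common to both towers.

*Part 2.* Let $v_\ell$ be the prefix of $\kappa^\ell$ of length $\ell$. We first show that, for $\ell<\ell'$, every segment from a point $p\in R_{v_{\ell'}}$ to a point $p'\in R_{v_\ell}$ meets $K_\kappa$.

Let $u$ be the prefix of $\kappa$ of length $\ell$. The word $v_{\ell'}$ properly extends $u$. Hence $p\in R_u$, and the $x$-coordinate of $p$ is at distance at least $|I_u|/5\ge2\mu$ from both ends of $I_u$. By (4), $p'$ has height at most $h_u-\tau_u/\mu$. The segment therefore reaches height $h_u$ within a fraction $\mu$ of its length. Up to that point its $x$-coordinate changes by at most $2\mu$. So it meets $I_u\times\{h_u\}\subseteq K_\kappa$.

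Now take a half-space that spares $K_\kappa$. The complement of its interior is convex and misses $K_\kappa\times J$. It therefore meets at most one of the $L$ sets $R_{v_\ell}\times J$. With fewer than $L$ half-spaces, some $R_{v_\ell}$ is spared by all of them. Finally,

$$K_{\kappa^\ell}\subseteq\operatorname{conv}(K_\kappa\cup R_{v_\ell}),$$

because each new rectangle lies between $I_{v_\ell}\times\{-1\}\subseteq K_\kappa$ and the top edge of $R_{v_\ell}$.

*Part 3.* The first assertion follows from (4). Put $I=I_{uj_1}$ and $\theta_r=h_{uj_r}+\tau_{uj_r}$, so that $\theta_r\to\theta$. We have

$$K_{\kappa_r}\subseteq\operatorname{conv}\big(([-1,1]\times[-1,h_u])\cup(I\times[-1,\theta_r])\big).$$

The point in question thus lies in the same convex hull with $\theta$ in place of $\theta_r$. Since $h_u<\theta$, the points of that hull with height at least $\theta$ form $I\times\{\theta\}$. ∎

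### C. Proofs of Section V

Call a log entry *public* if some survivor eventually knows it. We use three consequences of Assumption 2.1 and the forwarding of logs.

- Every entry of a survivor is public, and every public entry eventually reaches all survivors.
- A failed processor has finitely many public entries.
- Everything a processor knew when it wrote a public entry is public.

*Proof of Lemma 5.1.* We claim that every job whose cut is at hand for a survivor infinitely often is eventually closed for all survivors. Otherwise, take the first job for which this fails. It is then never closed for any survivor.

Each earlier job is eventually closed for all survivors, or is eventually never at hand for any of them. From then on, a survivor that has the cut of our job at hand relays that job. The cut is then in its relay slot, so it relays the job forever. By Assumption 2.1, all $|S|\ge w-g$ survivors eventually relay the job. It becomes closed, a contradiction.

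The given name labels infinitely many jobs, and all of them become closed. Only finitely many appear in public entries of failed processors. Each of the others is relayed by at least $w-g$ survivors. Some set of $w-g$ survivors occurs for infinitely many of these jobs, and a processor relays only one job per round. ∎

*Proof of Lemma 5.2.* Suppose not, and let $T^*$ be the first task with owners in $S$ that is never publicly done.

*Step 1: the eligible tasks settle.* Eventually every survivor ranks the members of $S$ first, followed by the failed processors in one fixed order. So for $p\ge|S|$ the set $W_p$ becomes constant, is the same at all survivors, and contains $S$. Write $W$ for the final $W_w$. Then $|W\setminus S|\le g$.

For $p\ge|S|$, the eligible task selected by $W_p$ is eventually constant and no later than $T^*$. For $p=|S|$ it is $T^*$. For $p<|S|$ it is eventually no earlier than $T^*$, since $W_p\subseteq S$. Hence the eligible tasks up to $T^*$ eventually form a fixed list $T_1,\dots,T_r=T^*$, in the order of the enumeration, with $r-1\le g$. None of them is ever publicly done.

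*Step 2: the sessions settle.* We show by induction on $a$ that the current session of $T_a$ becomes a fixed session $\Sigma_a$, and that survivors make finitely many claims for $T_a$.

At late times, (S3a) cancels a session $(W,T_a,e)$ only if it is already known to be cancelled. Step (S3c) cancels one only upon a claim for an earlier task, and by induction there are finitely many such claims. Failed processors contribute finitely many public cancellations. So the current session stabilizes at a session $\Sigma_a$ that is never publicly cancelled.

The *winner* of a publicly claimed ticket of $\Sigma_a$ is its smallest public claimant. It belongs to $W$. A stored cut is discarded only upon a cancellation or upon learning of a smaller claimant. Therefore a surviving winner keeps its cut forever, and a failed winner keeps it through its last public entry.

A processor does not claim a name that it currently stores in the same session. So different tickets for one name have different winners, and there are finitely many public tickets. Each processor claims a ticket at most once, which completes the induction. By (S3b), the survivors eventually hold in $\Sigma_a$ exactly the cuts they have won.

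Let $N_a(\nu)$ be the final public ticket count of $\nu\in T_a$ in $\Sigma_a$. It equals the number of winners for $\nu$. By (S3c), the counts of the names in $T_a$ differ by at most one.

Let $X_a$ be the set of surviving winners of $\Sigma_a$, and let $D_a$ be the number of failed winners. A store belongs to one session, so no processor is a winner in two of these sessions. In particular, $\sum_aD_a\le g$.

*Step 3: counting.* We show by induction on $a$ that $T_a$ has a failed owner and that

$$|X_a|\le(d-1)(D_a+1).\tag{5}$$

Put $X=X_1\cup\dots\cup X_{a-1}$. By induction, $|X|\le2(d-1)g$. Choose $\nu\in T_a$ with least $N_a(\nu)$.

Suppose that $\nu$ has a surviving owner or a surviving winner. By Lemma 5.1, at least $w-g$ survivors relay it infinitely often. Each of them outside $X$ must eventually hold $\nu$ in $\Sigma_a$. Otherwise (S3c) would produce further claims for $T_a$ or an earlier task. Hence $N_a(\nu)\ge w-g-|X|$.

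By the choice of $\nu$, every name in $T_a$ has at least this many winners. They all lie in $W\setminus X$, so for each name at most $g$ members of $W\setminus X$ are not winners. The number of survivors that win every name is therefore at least

$$w-|X|-dg-g\ \ge\ w-(3d-1)g\ >\ 0.$$

Such a survivor logs $T_a$ as done, contrary to Step 1.

Thus $\nu$ has a failed owner and only failed winners, so $N_a(\nu)\le D_a$. Each of the at most $d-1$ other names has at most $D_a+1$ winners, which gives (5).

For $a=r$ we conclude that $T^*$ has a failed owner, a contradiction. ∎

### D. Proofs of Section VI

*Proof of Theorem 6.1.* We first choose $\rho\in(1,2)$ with $(\rho-1)/2\ge\Delta$ and the following property: for any $m$ vectors $a_j\in\mathbb R^k$, some unit vector $u$ satisfies

$$\rho\,a_j^Tu\le\|a_j\|\qquad\text{for all }j.\tag{6}$$

If $m<e^{2k/9}$, take $\rho=3/2$. For a unit vector $a$ and $0\le\alpha<1$, the cap $\{u:a^Tu\ge\alpha\}$ has normalized measure at most $e^{-k\alpha^2/2}$ on the unit sphere of $\mathbb R^k$ [18, Lemma 2.2]. So $m$ caps with $\alpha=2/3$ do not cover the sphere.

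Otherwise take $\rho=1/\cos(\pi/m)\ge1+\pi^2/(2m^2)$. In a fixed plane, some direction makes an angle of at least $\pi/m$ with every nonzero projection of an $a_j$. This direction satisfies (6).

Use the coordinates and default pieces of Section IV. Put $\beta=(\rho-1)/4$ and

$$\mathcal Z_2=\Omega\cap\{\|x\|\le1+\beta\},$$

with a subgradient oracle of its distance function. The set $\mathcal Z_1$ is built by Lemma 4.1 in phases $p=1,2,\dots$. Let

$$C_p=\{(x,\eta):\|x\|\le1,\ -1\le\eta\le1/p\}.$$

At the start of phase $p$ we maintain two conditions. All cuts stored by either processor spare $C_p$. Every piece of processor 1 spares every compact subset of $\{\|x\|<2,\ -1\le\eta\le1/p\}$. Both conditions hold for $p=1$.

*A phase.* Apply (6) to the $x$-parts of the normals stored by processor 1. Its cuts then also spare the point $(\rho u,1/p)$. So it is safe for the guard

$$G_p=\operatorname{conv}\big(C_{p+1}\cup\{(\rho u,1/p)\}\big).$$

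Disconnect the processors, and put $\epsilon=\frac14\big(\frac1p-\frac1{p+1}\big)$. In each round $t$ of the phase, append to the list of processor 1 the piece

$$\eta-\frac1p-\epsilon\,(u^Tx-\rho)-\frac1{t+1}.\tag{7}$$

It is negative at $(\rho u,1/p)$, and also wherever $\|x\|\le2$ and $\eta\le1/(p+1)$. So it spares $G_p$. By Lemma 4.2, every estimate of processor 1 during these rounds has height above $1/p$.

Continue until an estimate has $\|x\|\ge\rho-\beta$. Then connect the processors for one round, with guard $C_{p+1}$, and start phase $p+1$. The oracle answers of processor 2 spare every $C_p$. Together with Lemma 4.2 and the form of the pieces, this shows that both conditions hold again.

*The outcome.* The set $\mathcal Z$ contains $\{\|x\|\le1\}\times[-1,0]\times\bigcap J$, the intersection being over the successive cubes. So $\mathcal Z$ is nonempty, and in Case B it has interior.

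If every phase ends, no processor fails. Infinitely many estimates are then at distance at least $\rho-1-2\beta\ge\Delta$ from $\mathcal Z_2$. This is alternative 2.

If phase $p$ never ends, processor 2 fails. By (7), every point of $\mathcal Z_1$ satisfies

$$\eta-\frac1p-\epsilon\,(u^Tx-\rho)\le0.$$

Every estimate in that phase has $\eta>1/p$ and $u^Tx<\rho-\beta$, so it violates this inequality by more than $\epsilon\beta$. This is alternative 1. ∎
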